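\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb}
\usepackage[authoryear]{natbib}
\usepackage[colorlinks=true,linkcolor=red,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\bR}{\mathbb R}
\newcommand{\bE}{\mathbb E}
\newcommand{\bP}{\mathbb P}
\newcommand{\bPn}{\mathbb P_n}
\newcommand{\cS}{\mathcal S}
\newcommand{\cU}{\mathcal U}
\newcommand{\cX}{\mathcal X}
\newcommand{\op}{\mathrm{op}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\dJ}{d_{\mathrm J}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\Proj}{\operatorname{Proj}}
\newcommand{\ReLU}{\operatorname{ReLU}}
\newcommand{\done}{\hfill$\square$}

\title{Pointwise Generalization at Any Depth:\\ The Joint Spectrum of a Neural Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

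\begin{document}
\maketitle

\begin{abstract}
Generalization bounds based on learned features pay separately for each layer, even when many layers carry the same features. We show that a single spectrum suffices. Stack the activations of all layers into one matrix and let $R$ be its effective rank. Up to logarithmic factors, the pointwise dimension of a network of depth $L$ and arbitrary width is at most $R^2\min\{R,L\}$, and that of a residual network is at most $R^2$. The price of depth therefore saturates at the joint rank. We prove that this law is sharp, using maxout networks for the cubic regime. Weight norms enter only through logarithms and through the resolution at which the rank is measured. The proof regards neurons as equations in $R$ unknowns and shows that few of them suffice to solve for all the features stably. We also answer the subspace isomorphism question of Li and Xu under a fourth-moment condition, which includes sub-Gaussian features and is needed only at the trained network. The resulting bound uses the observed spectrum, and its sample requirement does not involve the number of neurons.
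\end{abstract}

\tableofcontents

\section{Introduction}

Adding layers to a neural network often leaves its generalization intact, although it raises nearly every known measure of capacity. One candidate explanation is that the added layers create few new features. Very deep trained models contain long runs of layers with almost the same representation \citep{nguyen2021}, and many of their layers can be removed at little cost \citep{gromov2025}. This paper determines what such redundancy implies for generalization.

Our starting point is the pointwise theory of \citet{lixu2026}. Let $F_l\in\bR^{d_l\times n}$ hold the features of layer $l$ on $n$ inputs. Their Riemannian Dimension is essentially
\begin{equation}\label{eq:RD}
\sum_{l=1}^L(d_l+d_{l-1})\,d_{\mathrm{eff}}(F_{l-1}F_{l-1}^\top),
\end{equation}
where $d_{\mathrm{eff}}$ is a smoothed rank. It rewards correlation between neurons of the same layer. A feature present in a hundred layers is nevertheless counted a hundred times, each time with a width factor.

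We instead consider the \emph{joint feature matrix} $[F_0;F_1;\dots;F_L]$, with each layer weighted by the sensitivity of the output to it. Its effective rank $R$ counts every feature once. Informally, we prove that uniformly over all weights, widths and depths,
\begin{equation}\label{eq:intro}
\mathcal L_{\mathrm{test}}-\mathcal L_{\mathrm{train}}\ \lesssim\ \sqrt{\frac{R^2\min\{R,L\}}{n}}.
\end{equation}
For residual networks the right side improves to $R/\sqrt n$. Theorem~\ref{thm:gen} gives the precise statement. As in \eqref{eq:RD}, the rank is measured at a resolution inversely proportional to the sensitivity of the network. Norms thus contribute only logarithms when the spectrum has low rank or decays exponentially.

It is not evident that depth can be removed in this way. A network whose features stay in an $R$-dimensional space still has about $R$ effective parameters per neuron. One could keep only the $R$ neurons that first produce each feature, but when the rank is approximate, errors may then be amplified at each of these $R$ steps. The remaining neurons can be what keeps the computation stable, and our lower bound shows that they can store information. The upper bound shows that at most about $R^2$ of them are ever needed.

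\paragraph{Observed features and an open problem.}
Like the unconditional theorem of \citet{lixu2026}, inequality \eqref{eq:intro} measures features under a mixture of the sample and the population. To use the sample alone, they assume a \emph{subspace isomorphism} between the two covariances. They ask whether it follows from tail regularity of the features, and leave this open even for two layers. We show that $L_4$--$L_2$ regularity at the trained network is sufficient, at any depth. For residual networks the required sample size is of order $R^2$, up to logarithms and the regularity constant.

\subsection{Organization and Contributions}
Section~\ref{sec:setup} defines the joint spectrum, Section~\ref{sec:dimension} determines the complexity it controls, and Section~\ref{sec:gen} derives the generalization bounds. Earlier work is discussed in Appendix~\ref{app:related}. The proofs occupy Appendices~\ref{app:setup} to~\ref{app:gen}.

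\paragraph{Depth Reduction.}
A network of joint rank $R$ is approximated by a residual network with an $R$-dimensional state and about $R\min\{R,1/\gamma\}$ distinct neurons (Theorem~\ref{thm:reduction}). Here $\gamma$ is a stability margin, which can be taken to be $1/(L+1)$ for plain networks and $1/2$ for residual ones. One prior, chosen without knowing the architecture, then attains the pointwise dimension in \eqref{eq:intro} (Theorem~\ref{thm:dimension}).

\paragraph{A Sharp Capacity Law.}
The order $R^2\min\{R,1/\gamma\}$ is attained, up to logarithms, throughout the range of $R$ and $\gamma$ (Theorem~\ref{thm:lower}). Thus capacity can grow linearly with depth at fixed joint rank, and this growth stops at $R^3$.

\paragraph{Observability from Feature Regularity.}
The training covariance of all the features dominates their population covariance up to a small ridge, although the features were chosen using the same sample (Theorem~\ref{thm:iso}). This yields a bound in terms of the observed joint rank (Theorem~\ref{thm:observed}).

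\section{Certified Networks and Their Joint Spectrum}\label{sec:setup}

\subsection{Network Setup}
Each node takes values in a separable real Hilbert space $H$. Fully connected networks have $H=\bR$, and little is lost by reading the paper with this case in mind. Real matrices act on tuples of elements of $H$ by linear combination, and $\|\cdot\|$ is the Hilbert norm on tuples. For a probability measure $Q$ we write $Qg=\bE_Qg$ and $\|g\|_Q=(Q\|g\|^2)^{1/2}$. Inputs $x\in H^{d_0}$ satisfy $\|x\|\le1$. A constant input coordinate supplies biases.

We fix a family $\cS$ of $1$-Lipschitz \emph{gates} $\sigma:H^k\to H$ with $\sigma(0)=0$, closed under the dilations $\sigma\mapsto\mu\sigma(\cdot/\mu)$, $\mu>0$. We assume that, for some $A\ge1$ and every $\nu\in(0,1)$, the family contains a $\nu$-net of size at most $(A/\nu)^2$ in the uniform norm on the unit ball. This holds for the dilates of $\tanh$ and for any finite list of positively homogeneous gates, such as ReLU, maxout and spatial shifts. Convolutions are covered by letting $H$ be the space of one channel and treating shifted channels as nodes. Constants $c,C>0$ depend only on $k$ and may change between occurrences.

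A network has a finite node set $V$ containing the input nodes $I=\{1,\dots,d_0\}$. Each $v\notin I$ has a gate $\sigma_v\in\cS$ and weights $W_v\in\bR^{k\times V}$. We set $W_v=0$ for $v\in I$ and let $W$ be the matrix that stacks all the $W_v$. The features $h(x)\in H^V$ and the output $f(x)\in H^q$ are given by
\begin{equation}\label{eq:network}
h=\Phi_x(h),\qquad f=W_\out h,\qquad
\Phi_x(y)_v=\begin{cases}x_v,&v\in I,\\ \sigma_v(W_vy),&v\notin I.\end{cases}
\end{equation}
This is the implicit form of \citet{elghaoui2021}. It allows arbitrary skip connections and also cycles.

\subsection{Stability Certificates}
\begin{definition}[Certified Network]
Let $\gamma\in(0,1/2]$ and $M\ge1$. A network is \emph{$(\gamma,M)$-certified} if $\|W\|_\op\le1-\gamma$ and $\|W_\out\|_\op\le M$. We call $\gamma$ its \emph{margin}.
\end{definition}
In a certified network $\Phi_x$ is a $(1-\gamma)$-contraction. Hence $h(x)$ exists and is unique, and
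\begin{equation}\label{eq:stability}
\|h(x)\|\le1/\gamma,\qquad
\gamma\|y-h(x)\|\le\|y-\Phi_x(y)\|\le2\|y-h(x)\|\quad\text{for all }y\in H^V.
\end{equation}
A hidden node can be multiplied by any $\mu>0$ without changing $f$, by dilating its gate and adjusting the adjacent weights. For feed-forward networks, certification is only a choice of these scales. In the next lemma, values of $M$ below $1$ are replaced by $1$.

\begin{lemma}[Certificates for Standard Architectures]\label{lem:cert}\leavevmode
\begin{enumerate}
\item[(a)] Let $f=A_{L+1}\sigma(A_L\cdots\sigma(A_1x))$ with nonzero $A_l$. Multiply layer $l$ by $\mu_l=(1-\gamma)^l/\prod_{i\le l}\|A_i\|_\op$. The result is $(\gamma,M)$-certified with $M=(1-\gamma)^{-L}\prod_l\|A_l\|_\op$. For $\gamma=1/(L+1)$, this is at most $e\prod_l\|A_l\|_\op$.
\item[(b)] Let $z_0=x$, $z_l=z_{l-1}+V_l\sigma(U_lz_{l-1})$ and $f=Oz_L$. Take the branch activations as hidden nodes. After rescaling, the network is $(1/2,M)$-certified with $M=\|O\|_\op\prod_l(1+2\|U_l\|_\op\|V_l\|_\op)$.
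\item[(c)] Consider a feed-forward ReLU network with $H=\bR$ and $L$ hidden layers. Suppose that numbers $M_0>0$ and $T_v>0$ satisfy
\begin{equation}\label{eq:sdp}
\|W_\out y\|^2+2\sum_{v\notin I}T_vy_v(W_vy-y_v)\le M_0^2\|y_I\|^2\quad\text{for all }y\in\bR^V.
\end{equation}
Then an invertible linear change of features makes it a $(1/(L+1),eM_0)$-certified network with absolute-value gates.
\end{enumerate}
\end{lemma}
Condition \eqref{eq:sdp} is the semidefinite Lipschitz certificate of \citet{fazlyab2019}. It can therefore replace the product of spectral norms in all our bounds. In (b), $M$ stays bounded as $L\to\infty$ whenever $\|O\|_\op$ and $\sum_l\|U_l\|_\op\|V_l\|_\op$ do.

\subsection{The Joint Rank}
\begin{definition}[Joint Rank]
The \emph{joint covariance} of a certified network under $Q$ is $\Sigma_Q=(Q\langle h_v,h_w\rangle)_{v,w\in V}$. With its eigenvalues in nonincreasing order, the \emph{joint rank} at resolution $\eta$ is
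\[
R_Q(\eta)=\min\Big\{R\ge1:\ \sum_{j>R}\lambda_j(\Sigma_Q)\le\eta^2\Big\}.
\]
\end{definition}
By the Eckart--Young theorem, $R_Q(\eta)\le R$ exactly when some $R$-dimensional space of functions approximates all the nodes with total squared error at most $\eta^2$. Under the empirical measure $\bPn$ in Lemma~\ref{lem:cert}(a), with $H=\bR$, the nonzero eigenvalues are those of the single $n\times n$ kernel $n^{-1}\sum_{l=0}^L\mu_l^2F_l^\top F_l$.

\begin{example}[Features That Vary Smoothly with Depth]\label{ex:smooth}\upshape
In Lemma~\ref{lem:cert}(b), let $\|U_l\|_\op=1$ and $\|V_l\|_\op\le a/L$. The scales in the proof satisfy $\mu_l^2\le a/(2L)$, so the joint kernel averages over depth. Suppose the branch features of block $l$ equal $G(l/L)$, where $G$ is a curve in $L_2(Q;\bR^d)$. Suppose also that $x$ and each $G(t)$ have covariance of rank at most $r$. If $G$ is Lipschitz, piecewise constant interpolation gives $R_Q(\eta)=O(r/\eta)$. If $G$ is bounded and analytic on a complex neighborhood of $[0,1]$, Chebyshev interpolation gives $R_Q(\eta)=O(r\log(2/\eta))$. The constants depend only on $a$ and the stated regularity of $G$, and not on $L$ or $d$.
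\end{example}

\section{Depth Reduction and the Joint Dimension}\label{sec:dimension}

\subsection{Neurons as Equations}
Let $B\in\bR^{V\times R}$ have orthonormal columns and rows $b_v$, and suppose $h\approx Bu$ for a state $u\in H^R$. Each node then imposes an approximate equation on $u$:
\begin{equation}\label{eq:system}
b_v\cdot u=x_v\quad(v\in I),\qquad b_v\cdot u=\sigma_v(W_vBu)\quad(v\notin I).
\end{equation}
This system has $|V|$ equations, $R$ unknowns, and no remaining order of layers. We solve it using few of its equations.

A \emph{probe} with vector $b\in\bR^R$, $\|b\|\le1$, is a function of one of the forms
\[
\psi(x,u)=b\cdot u-\sigma(au)\qquad\text{or}\qquad\psi(x,u)=b\cdot u-\alpha x_j,
\]
where $\sigma\in\cS$, $a\in\bR^{k\times R}$, $\|a\|_F\le1$, $0\le\alpha\le\sqrt{d_0}$ and $j\in I$. A \emph{reduced network} starts from $u=0$ and applies finitely many residual updates
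\[
u\ \mapsto\ \Proj\Big(u-\sum_iw_i\,b_i\,\psi_i(x,u)\Big).
\]
Here $\psi_i$ is a probe with vector $b_i$, $w_i\ge0$, and $\Proj$ is the projection onto $\{\|u\|\le1/\gamma\}$.

\begin{theorem}[Depth Reduction]\label{thm:reduction}
For every $R\ge1$, $\gamma\in(0,1/2]$ and $\zeta\in(0,1]$, there is a finite set $\cU=\cU(R,\gamma,\zeta)$ of reduced networks, each with at most $CR\min\{R,1/\gamma\}\log\frac2{\gamma\zeta}$ distinct probes, such that
\[
\log|\cU|\le CR^2\min\{R,1/\gamma\}\log^2\frac{2Ad_0R}{\gamma\zeta}
\]
and the following holds. For every certified network with margin $\gamma$, every $B\in\bR^{V\times R}$ with orthonormal columns, and every $Q$, some $\hat u\in\cU$ satisfies
\begin{equation}\label{eq:reduction}
\|h-B\hat u\|_Q\le\frac3\gamma\,\|h-BB^\top h\|_Q+\zeta.
\end{equation}
\end{theorem}

The two terms in the minimum come from two ways of solving \eqref{eq:system}. Correcting one well-chosen equation at a time contracts the squared error by a factor $1-\gamma/(3R)$, so about $R/\gamma$ equations suffice. Alternatively, the restriction of the certificate to the range of $B$ is a statement about two $R\times R$ matrices, each a sum over nodes. Carath\'eodory's theorem reproduces both matrices exactly with $O(R^2)$ nodes. These nodes form a system with the same margin, however small that margin is.

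\subsection{One Prior for All Architectures}
Following \citet{lixu2026}, the \emph{pointwise dimension} of $f$ at scale $\varepsilon$ under a prior $\pi$ is $\log(1/\pi(B_Q(f,\varepsilon)))$, where $B_Q(f,\varepsilon)=\{g:\|g-f\|_Q\le\varepsilon\}$. For a $(\gamma,M)$-certified network $f$ and $\varepsilon\in(0,1]$, define its \emph{joint dimension} by
\begin{equation}\label{eq:dJ}
\dJ^Q(f,\varepsilon)=\Big(\underbrace{R^2\min\{R,1/\gamma\}}_{\text{hidden layers}}+\underbrace{qR}_{\text{output}}\Big)\log^2\frac{2Ad_0RM}{\gamma\varepsilon},
\qquad R=R_Q\Big(\frac{\gamma\varepsilon}{12M}\Big).
\end{equation}

\begin{theorem}[Joint Dimension Bound]\label{thm:dimension}
There is a countably supported prior $\pi$, depending only on $(H,\cS,d_0,q)$, with the following property. For every certified network $f$, every $Q$ and every $\varepsilon\in(0,1]$, some $g\in B_Q(f,\varepsilon)$ satisfies
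\[
\log\frac1{\pi(B_Q(f,\varepsilon))}\le\log\frac1{\pi(\{g\})}\le C\,\dJ^Q(f,\varepsilon).
\]
\end{theorem}
The reduced network does not store $B$. There is thus no Grassmannian to cover, and the input dimension appears only in the logarithm.

\subsection{Sharpness of the Capacity Law}
\begin{theorem}[Matching Lower Bound]\label{thm:lower}
Let $H=\bR$ and $q=1$. Let $3\le m\le r$ be integers with $m$ dividing $r$, and let $\eta\in(0,1]$. There is a set $\cX$ of $N=r^2(m-1)/2$ inputs in $\bR^{2r+1}$ on which every $T:\cX\to\{0,1\}$ is computed exactly by a feed-forward network $f_T$ with these properties:
\begin{itemize}
\item its gate is the maxout unit $\sigma(\alpha,\alpha')=\max\{\alpha,-\alpha,\alpha'\}$;
\item it has depth at most $Cm\log(r/\eta)$, and each layer reads the previous layer and the input;
\item it is $(1/(4m),r^C)$-certified, and $R_Q(\eta)\le4r+1$ for every $Q$ on $\cX$.
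\end{itemize}
Consequently, if $\bP$ is uniform on $\cX$, then for every prior $\pi$ and the loss $\ell(f)=\min\{1,|f|\}$,
\begin{equation}\label{eq:lower}
\max_T\log\frac1{\pi(B_\bP(f_T,1/8))}\ge\frac N3,\qquad
\bE\max_T(\bP-\bPn)\ell(f_T)\ge c\min\Big\{1,\sqrt{\frac Nn}\Big\}.
\end{equation}
The bounds \eqref{eq:lower} also hold with $N=r^2$ for a family of $(1/2,r^C)$-certified ReLU networks with $3r+1$ nodes.
\end{theorem}

With $R=4r+1$ and $\gamma=1/(4m)$, the number $N$ has order $R^2/\gamma$. The choice $m=r$ gives order $R^3$ and also serves for every smaller margin. The ReLU family covers constant margins. So the factor $R^2\min\{R,1/\gamma\}$ in \eqref{eq:dJ} is optimal up to logarithms. For small margins this conclusion uses maxout gates, and we do not know the exact order for ReLU alone.

\section{Generalization Bounds and Their Consequences}\label{sec:gen}
The sample consists of $n$ independent draws of $(x,y)$ from $\bP$. The loss $\ell(f)=\ell(f(x),y)$ takes values in $[0,1]$ and is $\beta$-Lipschitz in $f(x)$. We fix $\delta\in(0,1)$.

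\subsection{A Bound for Every Distribution}
\begin{theorem}[Generalization from the Joint Spectrum]\label{thm:gen}
Let $Q=(\bP+\bPn)/2$. With probability at least $1-\delta$, simultaneously for all certified networks $f$ of all sizes,
\[
(\bP-\bPn)\ell(f)\le\inf_{0<\varepsilon\le1}\Bigg\{2\beta\varepsilon+C\sqrt{\frac{\dJ^Q(f,\varepsilon)+\log(2/\delta)}n}\Bigg\}.
\]
On the same event, a minimizer $\hat g$ of $\bPn\ell(g)+\sqrt{\log(2/(\delta\pi(\{g\})))/(2n)}$ satisfies, for all such $f$ and $\varepsilon$,
\[
\bP\ell(\hat g)\le\bP\ell(f)+\beta\varepsilon+C\sqrt{\frac{\dJ^\bP(f,\varepsilon)+\log(2/\delta)}n}.
\]
\end{theorem}
The first inequality concerns the original network. Its weights, architecture and certificate may all depend on the sample. Together with Lemma~\ref{lem:cert} it gives \eqref{eq:intro}. The second inequality shows that one estimator competes with every network of small population joint rank. We make no claim that this estimator can be computed efficiently.

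\subsection{A Bound from the Observed Features}
\begin{definition}[Regular Features]
A network is \emph{$\kappa$-regular} under $\bP$, where $\kappa\ge1$, if $(\bP\|\theta\cdot h\|^4)^{1/4}\le\kappa\|\theta\cdot h\|_\bP$ for every $\theta\in\bR^V$.
\end{definition}
This is a property of the linear span of the features, so it does not depend on their scaling. It holds with $\kappa\le CK$ if that span is $K$-sub-Gaussian.

\begin{theorem}[Subspace Isomorphism from Regularity]\label{thm:iso}
With probability at least $1-\delta$, the following holds simultaneously for all $\kappa\ge1$, $\gamma\in(0,1/2]$, $\eta\in(0,1]$ and all $\kappa$-regular certified networks with margin $\gamma$. Let $R=R_{\bPn}(\eta)$, and let $\Pi$ project onto the top $R$ eigenvectors of $\Sigma_{\bPn}$. If
\begin{equation}\label{eq:burn}
n\ge C\Big(\frac\kappa\gamma\Big)^4\Big(R^2\min\{R,1/\gamma\}\log^2\frac{2Ad_0Rn}{\gamma\eta}+\log\frac1\delta\Big),
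\end{equation}
then
\begin{equation}\label{eq:iso}
\Tr\big((\mathrm{Id}-\Pi)\Sigma_\bP\big)\le\frac{C\eta^2}{\gamma^4},\qquad
\Sigma_\bP\preceq32\,\Sigma_{\bPn}+\frac{C\eta^2}{\gamma^6}\,\mathrm{Id}.
\end{equation}
\end{theorem}

\paragraph{The question of Li and Xu.}
Their isomorphism at threshold $\vartheta$ makes two demands on a layer. On the empirical eigendirections with eigenvalue at least $\vartheta$, the population covariance must be at most a constant times the empirical one. On the orthogonal complement, it must have norm $O(\vartheta)$. Restrict \eqref{eq:iso} to layer $l$ and undo its scale $\mu_l$. Both demands follow, with constant $33$, as soon as $C\eta^2\le\gamma^6\mu_l^2\vartheta$. The isomorphism therefore holds at each regular network and each resolution satisfying \eqref{eq:burn}. This settles the sub-Gaussian form of their question at those resolutions, which suffice for the next theorem. A small-ball assumption without moment control is not covered.

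\begin{theorem}[Generalization from the Observed Joint Spectrum]\label{thm:observed}
With probability at least $1-\delta$, simultaneously for all $\kappa,\gamma,M$, all $\kappa$-regular $(\gamma,M)$-certified networks $f$ and all $\varepsilon\in(0,1]$,
\[
(\bP-\bPn)\ell(f)\le2\beta\varepsilon+C\sqrt{\frac{\widehat D}n}+C\Big(\frac\kappa\gamma\Big)^4\frac{\widehat D}n,
\]
where
\[
\widehat D=\big(R^2\min\{R,1/\gamma\}+qR\big)\log^2\frac{2Ad_0RMn}{\gamma\varepsilon}+\log\frac4\delta,
\qquad R=R_{\bPn}\Big(\frac{c\gamma^3\varepsilon}M\Big).
\]
\end{theorem}
The only population quantity left is $\kappa$, and it multiplies only the $1/n$ term. For plain networks with $\gamma=1/(L+1)$ this term is polynomial in $L$. For residual networks it has no explicit dependence on depth. The next example shows that the term cannot be deleted.

\begin{example}[Neurons That Are Silent on the Sample]\label{ex:silent}\upshape
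Let $p$ be uniform on $2n$ equally spaced points $p_j$ of the unit circle, and let $x=(p,1)/\sqrt2$. The neuron
\[
g_j(x)=\frac{\ReLU(\langle p_j,p\rangle-\cos(\pi/n))}{1-\cos(\pi/n)}
\]
is the indicator of $p=p_j$. Let $f$ be the sum of the $g_j$ over the points absent from the sample. By Lemma~\ref{lem:cert}(a), $f$ is $(1/2,Cn^3)$-certified. Its empirical joint covariance has rank at most $3$, yet its gap for the loss $\min\{1,|f|\}$ is at least $1/2$.

The same $f$ can be accumulated in a four-dimensional residual stream, with one neuron per block. Scaling the accumulator down and the output up keeps $M$ polynomial in $n$. Every layer then has rank at most $4$ under every distribution. So layerwise ranks cannot replace the joint rank in Theorem~\ref{thm:gen}.
\end{example}

\subsection{Comparison with Layerwise and Norm-Based Bounds}
\paragraph{Riemannian Dimension:} The quantity \eqref{eq:RD} contains the widths and a sum over layers, whereas \eqref{eq:dJ} contains neither. In the analytic case of Example~\ref{ex:smooth}, with $q$ and $\|O\|_\op$ fixed, the joint dimension is $r^2$ times logarithms, for all widths and depths. The transfer constants of \citet{lixu2026} must hold over a chart of perturbed weights. Our certificate is checked at the trained weights alone, although it covers all inputs. The joint dimension is not always smaller: if the layers share no features, $R$ is the sum of their ranks. Averaging the two priors gives the better bound at an additive cost of $\log2$.

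\paragraph{Norm Bounds:} The size-independent bounds of \citet{golowich2020} are polynomial in a product of weight norms. Here, if $\lambda_j(\Sigma_Q)\le\lambda_1(\Sigma_Q)e^{-a(j-1)}$ for a fixed $a>0$, the rank in \eqref{eq:dJ} is $O(\log(M/(\gamma\varepsilon)))$. The joint dimension is then polylogarithmic in both the depth and the norm product. Under polynomial spectral decay it is polynomial in them.

\section{Conclusion}
The number of independent features in a network controls its generalization, however many neurons and layers compute them. The sharp complexity is $R^2\min\{R,1/\gamma\}$ up to logarithms, and for regular features the rank can be read from the training sample.

Two questions remain. For ReLU networks with small margin, the capacity lies between $R^2$ and $R^3$, and it would be interesting to know whether the cubic regime needs gates with several inputs. We have also not shown that training produces a small joint rank. That property can be measured from a single kernel matrix, and it is a concrete target for the study of implicit bias.

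\appendix
\section{Related Works}\label{app:related}

\paragraph{Spectral and Compression Bounds.}
The pointwise framework, the mixed empirical-population geometry and the observability question are taken from \citet{lixu2026}. \citet{arora2018} derive generalization bounds for compressed networks. Spectral pruning \citep{suzuki2020a} selects neurons using the covariance of each layer and bounds the pruned network by a sum of products of consecutive reduced widths. \citet{suzuki2020b} transfer compression bounds to the original network. \citet{ledent2025} exploit low-rank weight matrices, and \citet{wang2026} obtain compression to widths independent of the original width by matching derivatives. These approaches treat layers separately. Bounds free of depth are known under norm constraints \citep{golowich2020} and for weights that vary smoothly with depth \citep{marion2023}. We are not aware of an earlier bound in terms of the rank of all layers together.

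\paragraph{Implicit Models and Model Reduction.}
The fixed-point form and the use of rescaling to make it contractive come from \citet{elghaoui2021}. \citet{tsai2022} fit sparse implicit models to the stacked states of a trained network by convex optimization. Projecting a nonlinear system onto its principal components and evaluating few of its equations is known in numerical analysis as hyper-reduction \citep{chaturantabut2010}. The structure-preserving positive cubature of \citet{farhat2015} is the closest precedent for our second reduction. The first is a nonlinear version of the randomized Kaczmarz method of \citet{strohmer2009}. What we add is their use across the depth of a network, with size-free error and entropy bounds and a proof that the two together are optimal.

\paragraph{Lower Tails of Covariance Matrices.}
For a fixed feature map, lower bounds on the sample covariance under weak moment assumptions are due to \citet{koltchinskii2015} and \citet{oliveira2016}, among others. Our truncation steps are in this tradition, and the random choice of nodes is Maurey's method \citep{pisier1981}. The additional difficulty here is that the feature map depends on the sample and ranges over networks of unbounded size.

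\section{Proofs for Certified Networks (Section \ref{sec:setup})}\label{app:setup}

\paragraph{Proof of Lemma \ref{lem:cert}:}
(a) The rescaled $W$ has one block $\mu_lA_l/\mu_{l-1}$ per layer. These blocks occupy disjoint rows and columns and have norm $1-\gamma$. The output matrix is $A_{L+1}/\mu_L$. Finally, $(1+1/L)^L\le e$.

(b) Discard the blocks with $U_l=0$ or $V_l=0$. Put
\[
t_l=2\|U_l\|_\op\|V_l\|_\op,\qquad p_l=\frac14\prod_{i\le l}(1+t_i)^{-2},\qquad
\mu_l^2=\frac{p_{l-1}t_l}{(1+t_l)\|U_l\|_\op^2}.
\]
For arbitrary node values $y=(y_0,\dots,y_L)$, set $z_0=y_0$ and $z_l=z_{l-1}+V_ly_l/\mu_l$. The rescaled weights satisfy $\|Wy\|^2=\sum_l\mu_l^2\|U_lz_{l-1}\|^2$ and $W_\out y=Oz_L$. From
\[
\|z_l\|^2\le(1+t_l)\|z_{l-1}\|^2+(1+1/t_l)\|V_l\|_\op^2\|y_l\|^2/\mu_l^2
\]
we obtain
\[
p_l\|z_l\|^2+\mu_l^2\|U_lz_{l-1}\|^2\le p_{l-1}\|z_{l-1}\|^2+\tfrac14\|y_l\|^2.
\]
Summing over $l$ gives $p_L\|z_L\|^2+\|Wy\|^2\le\|y\|^2/4$, which proves both norm bounds.

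(c) Change variables to $g_I=y_I$ and $g_v=2y_v-W_vy$ for $v\notin I$. This map is triangular and invertible, and at $y=h$ it gives $g_v=|W_vh|$. Since $4y_v(W_vy-y_v)=(W_vy)^2-g_v^2$, condition \eqref{eq:sdp} becomes
\[
M_0^{-2}\|W_\out y\|^2+\sum_{v\notin I}\mu_v^2(W_vy)^2\le\|g_I\|^2+\sum_{v\notin I}\mu_v^2g_v^2,
\qquad\mu_v^2=\frac{T_v}{2M_0^2}.
\]
So the network with hidden nodes $\mu_vg_v$ has weights $W'$ with $\|W'\|_\op\le1$, and its output matrix has norm at most $M_0$. Let $l(v)$ be the layer of $v$. The matrix polynomial $z\mapsto(z^{l(v)-l(w)}W'_{vw})$ vanishes at $0$ and has norm at most $1$ on $|z|=1$. By the Schwarz lemma its norm at $z=1-\gamma$ is at most $1-\gamma$. This is the weight matrix after layer $l$ is multiplied by $(1-\gamma)^l$. For $\gamma=1/(L+1)$, that rescaling increases the output norm by at most a factor $e$. \done

\section{Proofs for the Joint Dimension (Section \ref{sec:dimension})}\label{app:dimension}

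\subsection{Proof of Theorem \ref{thm:reduction} (Depth Reduction)}
Write $\Lambda=\log\frac{2Ad_0R}{\gamma\zeta}$.

\paragraph{Step 1: A Net of Probes.}
On $\{\|x\|\le1,\ \|u\|\le1/\gamma\}$, every probe has norm at most $3\sqrt{d_0}/\gamma$. Fix $\nu\in(0,1)$. Round $a$, $b$ and $\alpha$ to accuracy $\gamma\nu/3$ within their ranges, and retain $j$. By dilation invariance, $\cS$ has a $(\nu/3)$-net of size $(3A/(\gamma\nu))^2$ on the ball of radius $1/\gamma$. This gives a set of probes with logarithmic size at most
\begin{equation}\label{eq:net}
CR\log\frac{2Ad_0}{\gamma\nu}
\end{equation}
which approximates each probe uniformly within $\nu$, and its vector within $\nu$. Rounding a probe to this net changes $b\psi$ by at most $4\sqrt{d_0}\,\nu/\gamma$.

\paragraph{Step 2: The Equations of the Network.}
Put $u=B^\top h$, $e=h-Bu$ and $a_v=W_vB$. Note that $\|u\|\le1/\gamma$. Define
\[
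\rho(x,u')=Bu'-\Phi_x(Bu'),\qquad\xi(x)=\rho(x,u(x)),\qquad
m_v^2=\|b_v\|^2+\|a_v\|_F^2+\frac{\mathbf 1\{v\in I\}}{d_0}.
\]
By \eqref{eq:stability}, $\|\xi\|\le2\|e\|$. Since $\|B\|_F^2=R$ and $\|WB\|_F^2\le R$, we have
\begin{equation}\label{eq:Z}
1\le Z:=\sum_vm_v^2\le3R.
\end{equation}
If $m_v=0$, then $b_v=0$ and $\rho_v\equiv0$, and we omit $v$ below. Otherwise $\rho_v/m_v$ is a probe with vector $b_v/m_v$, because $\cS$ is closed under dilation. As $\|h-B\hat u\|\le\|e\|+\|\hat u-u\|$, it suffices to achieve
\begin{equation}\label{eq:goal}
\|\hat u-u\|_Q\le\|\xi\|_Q/\gamma+\zeta.
\end{equation}

\paragraph{Step 3: One Equation at a Time, for $R>1/\gamma$.}
Given a current state $u'(x)$, let $\Delta=u'-u$ and $\rho=\rho(x,u')$. Consider the update $u^v=\Proj(u'-b_v\rho_v/m_v^2)$. The projection is nonexpansive and fixes $u$, and $\|b_v\|\le m_v$. Hence
\[
\|u^v-u\|^2\le\|\Delta\|^2+\frac{\|\rho_v\|^2-2\langle b_v\cdot\Delta,\rho_v\rangle}{m_v^2}.
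\]
Averaging with probabilities $m_v^2/Z$ and using $\|B\Delta\|=\|\Delta\|$ gives
\[
\sum_v\frac{m_v^2}Z\|u^v-u\|^2\le\|\Delta\|^2+\frac{\|\rho-B\Delta\|^2-\|\Delta\|^2}Z.
\]
Now $\rho-B\Delta=\xi+\Phi_x(Bu)-\Phi_x(Bu')$. By convexity of the square,
\[
\|\rho-B\Delta\|^2\le\big(\|\xi\|+(1-\gamma)\|\Delta\|\big)^2\le\|\xi\|^2/\gamma+(1-\gamma)\|\Delta\|^2.
\]
Integrating over $Q$, we find a node $v$, not depending on $x$, for which
\[
\|u^v-u\|_Q^2\le\Big(1-\frac\gamma Z\Big)\|\Delta\|_Q^2+\frac{\|\xi\|_Q^2}{\gamma Z}.
\]
Round its probe to the net with $\nu=\gamma^3\zeta^2/(96R\sqrt{d_0})$. All states lie within $2/\gamma$ of $u$, so rounding adds at most $16\sqrt{d_0}\,\nu/\gamma^2\le\gamma\zeta^2/(2Z)$ to the squared error. Start at $0$ and repeat, always continuing from the rounded state. After $t$ steps the squared error is at most
\[
\gamma^{-2}\exp\Big(-\frac{\gamma t}{3R}\Big)+\frac{\|\xi\|_Q^2}{\gamma^2}+\frac{\zeta^2}2.
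\]
The choice $t=\lceil(3R/\gamma)\log(2/(\gamma\zeta)^2)\rceil$ gives \eqref{eq:goal}. Let $\cU$ consist of all sequences of $t$ such updates with probes from the net. By \eqref{eq:net}, $\log|\cU|\le CR^2\Lambda^2/\gamma$.

\paragraph{Step 4: Preserving the Certificate, for $R\le1/\gamma$.}
The vectors $(b_vb_v^\top,\ a_v^\top a_v,\ \|\xi_v\|_Q^2,\ m_v^2)$ lie in a space of dimension $s=R(R+1)+2$. By Carath\'eodory's theorem for cones, their sum is a nonnegative combination of at most $s$ of them. So there are weights $w_v\ge0$, at most $s$ of them nonzero, with
\[
\sum_vw_vb_vb_v^\top=\mathrm{Id},\quad
\sum_vw_va_v^\top a_v\preceq(1-\gamma)^2\,\mathrm{Id},\quad
\sum_vw_v\|\xi_v\|_Q^2=\|\xi\|_Q^2,\quad
\sum_vw_vm_v^2\le3R.
\]
Define
\[
\Psi_x(u')=u'-\sum_vw_vb_v\rho_v(x,u')=\sum_vw_vb_v\Phi_x(Bu')_v.
\]
The first of the four relations implies $\|\sum_vw_vb_vz_v\|^2\le\sum_vw_v\|z_v\|^2$ for all $z\in H^V$. Therefore
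\[
\|\Psi_x(u')-\Psi_x(u'')\|^2\le\sum_vw_v\|a_v(u'-u'')\|^2\le(1-\gamma)^2\|u'-u''\|^2,
\qquad\|u-\Psi_x(u)\|_Q\le\|\xi\|_Q.
\]
The map $\Psi_x$ uses at most $s$ probes, with coefficients $w_vm_v^2\in[0,3R]$. Round the probes and coefficients to accuracy $\nu=c\gamma^2\zeta/(R^3\sqrt{d_0})$. The resulting map $\widetilde\Psi_x$ is within $\gamma\zeta/2$ of $\Psi_x$ on the ball of radius $1/\gamma$. The iterates $u_0=0$, $u_{t+1}=\Proj\widetilde\Psi_x(u_t)$ thus satisfy
\[
\|u_{t+1}-u\|_Q\le(1-\gamma)\|u_t-u\|_Q+\|\xi\|_Q+\gamma\zeta/2.
\]
After $\lceil\gamma^{-1}\log(2/(\gamma\zeta))\rceil$ steps, \eqref{eq:goal} holds. Let $\cU$ consist of these iterations for all choices of $s$ rounded probes and coefficients. Every step uses the same probes, so $\log|\cU|\le CsR\Lambda\le CR^3\Lambda$. \done

\subsection{Proof of Theorem \ref{thm:dimension} (Joint Dimension Bound)}
Draw positive integers $R,i,j,t$ with probability $2^{-R-i-j-t}$, and set $\gamma'=2^{-i}$, $M'=2^{j-1}$ and $\zeta=2^{-t}$. Draw $\hat u$ uniformly from $\cU(R,\gamma',\zeta)$. Draw $O$ uniformly from an operator-norm $(\gamma'\zeta)$-net of $\{O\in\bR^{q\times R}:\|O\|_\op\le M'\}$ of size at most $(3M'/(\gamma'\zeta))^{qR}$. Let $\pi$ be the law of $O\hat u$.

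Given $f$, $Q$ and $\varepsilon$, take $R$ as in \eqref{eq:dJ} and let $B$ hold the top $R$ eigenvectors of $\Sigma_Q$. Choose the dyadic values
\[
\gamma'\in(\gamma/2,\gamma],\qquad M'\in[M,2M),\qquad\zeta\in\big(\varepsilon/(16M),\varepsilon/(8M)\big].
\]
The network also has margin $\gamma'$. Take $\hat u$ from Theorem~\ref{thm:reduction} and let $O$ be the net point nearest to $W_\out B$. Since $\|\hat u\|\le1/\gamma'$,
\[
\|f-O\hat u\|_Q\le M\Big(\frac6\gamma\cdot\frac{\gamma\varepsilon}{12M}+\zeta\Big)+\zeta\le\varepsilon.
\]
The negative logarithm of the prior mass of $O\hat u$ is at most
\[
R+i+j+t+\log|\cU|+qR\log\frac{3M'}{\gamma'\zeta}\le C\dJ^Q(f,\varepsilon).
\]
\done

\subsection{Proof of Theorem \ref{thm:lower} (Matching Lower Bound)}

\paragraph{Step 1: The Inputs and the Hidden State.}
Split $\{1,\dots,r\}$ into blocks of size $m$. A \emph{pair} is $p=(i',j')$ with $i'<j'$ in the same block. For each pair $(i,j)$ and each $s\le r$, put in $\cX$ the unit vector
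\[
x=\tfrac12(1,\chi,\mathbf e_s),\qquad\chi=\mathbf e_i+\mathbf e_j.
\]
There are $r^2(m-1)/2$ such inputs. Write $T(p,s)$ for the prescribed labels, and define
\[
y(x)=T((i,j),s)\,(\mathbf e_i-\mathbf e_j)\in\bR^r,\qquad\tau_p(x)=T(p,s).
\]
For each fixed $p$, the function $\tau_p$ is linear in $x$. Let $(Sz)_p=z_{i'}+z_{j'}$ and $(Dz)_p=z_{i'}-z_{j'}$. The range of $D^\top$ consists of the vectors that sum to zero on each block. Such vectors satisfy $D^\top Dz=mz$ and $\|Sz\|^2=(m-2)\|z\|^2$. Hence, for $m\ge3$,
\begin{equation}\label{eq:contract}
\|D^\top/m\|_\op=m^{-1/2}\le1-\frac1m,\qquad\|SD^\top/m\|_\op\le\sqrt{1-\frac2m}\le1-\frac1m.
\end{equation}

\paragraph{Step 2: One Gate Turns Sums into Differences.}
We claim that for every $x\in\cX$ and every pair $p=(i',j')$,
\begin{equation}\label{eq:gate}
\sigma\big((Sy+D\chi)_p,\ 2\tau_p+4(S\chi)_p-6\big)=(Dy+S\chi)_p.
\end{equation}
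If $p\ne(i,j)$, the second argument is nonpositive, so the gate returns the absolute value of the first. When neither $i'$ nor $j'$ is in $\{i,j\}$, both sides vanish. When only $i'$ is, both equal $1+y_{i'}$. When only $j'$ is, both equal $1-y_{j'}$. If $p=(i,j)$, the first argument vanishes and both sides equal $2T(p,s)+2$.

\paragraph{Step 3: The Network.}
The first layer is the lookup $g^1_p=\sigma(0,\,m(\tau_p+(S\chi)_p-2))$. It equals $mT(p,s)$ at $p=(i,j)$ and vanishes at other pairs, so $y=D^\top g^1/m$. Each layer $l=2,\dots,L$ recovers $y$ linearly from the previous layer and the input, and applies \eqref{eq:gate}. This gives $g^l=Dy+S\chi$, from which $y=D^\top(g^l-S\chi)/m$. Layer $L+1$ computes $|y_{i'}|=\sigma(y_{i'},0)$ for $i'\le r$. The output $\frac12\sum_{i'}|y_{i'}|$ equals the prescribed label.

\paragraph{Step 4: Its Certificate and Joint Rank.}
By \eqref{eq:contract}, each hidden layer reads the previous hidden layer through a matrix of norm at most $1-1/m$. It reads the input through a matrix of norm at most $r^{C_0}$, for an absolute constant $C_0$. Put $\theta=1+1/(2m)$ and multiply layer $l$ by $\mu\theta^{l-L-1}$, where $\mu=r^{-C_1}$. The hidden-to-hidden part of $W$ now has norm at most $\theta(1-1/m)\le1-1/(2m)$. The input part has norm at most
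\[
\mu r^{C_0}(1-\theta^{-2})^{-1/2}\le\mu r^{C_0}\sqrt{2m+1}\le\frac1{4m}
\]
when $C_1$ is large enough. The output matrix has norm $\sqrt r/(2\mu)$. So the network is $(1/(4m),r^C)$-certified.

Outside the first layer, every node is a linear combination of the $4r+1$ coordinates of $x$, $y$ and $|y|$. The rescaled first layer has norm at most $m\theta^{-L}$ at every input in $\cX$. This is at most $\eta$ for $L=\lceil4m\log(m/\eta)\rceil$. Hence $R_Q(\eta)\le4r+1$.

For the ReLU family, use the $r^2$ inputs $\frac12(1,\mathbf e_i,\mathbf e_s)$ and
\[
f_T=\sum_{j\le r}\ReLU\big(T(j,s)+\mathbf 1\{i=j\}-1\big).
\]
Each preactivation is linear in the input, the sum equals $T(i,s)$, and Lemma~\ref{lem:cert}(a) supplies the certificate.

\paragraph{Step 5: Statistical Consequences.}
Fix a function $g$. If $\|g-f_T\|_\bP\le1/8$, then $T$ differs from $\mathbf 1\{g>1/2\}$ on at most $N/16$ inputs. By Hoeffding's inequality this holds for at most a fraction $e^{-N/3}$ of all $T$. Averaging over $g\sim\pi$ proves the first bound in \eqref{eq:lower}.

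The largest gap equals $\frac12\sum_x|\bP(x)-\bPn(x)|$. If $N>n$, its expectation is at least the expected unseen mass, $(1-1/N)^n\ge1/e$. If $N\le n$, we argue as in \citet{lixu2026}. The variable $Y=n\bPn(x)-n/N$ has $\bE Y^2\ge n/(2N)$ and $\bE Y^4\le4(n/N)^2$. H\"older's inequality gives $\bE|Y|\ge(\bE Y^2)^{3/2}/(\bE Y^4)^{1/2}\ge c\sqrt{n/N}$. Summing over $x$ proves the second bound. \done

\section{Proofs for the Generalization Bounds (Section \ref{sec:gen})}\label{app:gen}

\subsection{Proof of Theorem \ref{thm:gen}}
By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ every atom $g$ of $\pi$ satisfies
\[
|(\bP-\bPn)\ell(g)|\le p(g):=\sqrt{\frac{\log(2/(\delta\pi(\{g\})))}{2n}}.
\]
Given $f$ and $\varepsilon$, take $g$ from Theorem~\ref{thm:dimension} with $Q=(\bP+\bPn)/2$. Then $(\bP+\bPn)|\ell(f)-\ell(g)|\le2\beta\varepsilon$, which proves the first inequality.

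The minimizer $\hat g$ exists because the sublevel sets of $p$ are finite. Take $g$ from Theorem~\ref{thm:dimension} with $Q=\bP$. Then
\[
\bP\ell(\hat g)\le\bPn\ell(\hat g)+p(\hat g)\le\bPn\ell(g)+p(g)\le\bP\ell(f)+\beta\varepsilon+2p(g).
\]
\done

\subsection{Proof of Theorem \ref{thm:iso} (Subspace Isomorphism)}
If the population features leave the observed subspace, then any reduced network violates the equations \eqref{eq:system}. Regularity forces these violations to be visible to $O(R)$ randomly chosen equations. Tests of that size form a small class, so the sample would have revealed them.

Round $\gamma$ down to a power of two, and let $\zeta\in(\eta/2,\eta]$ be a power of two. This affects only constants.

\paragraph{Step 1: A Uniform Family of Tests.}
A \emph{test} with parameters $(R,\gamma,\zeta)$ is a function
\[
\Xi(x)=\min\Big\{1,\ \sum_{i=1}^{13R}w_i\|\psi_i(x,\hat u(x))\|^2\Big\},
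\]
where $\hat u\in\cU(R,\gamma,\zeta)$, the $\psi_i$ are probes, and $0\le w_i\le\zeta^{-2}$. Round the probes and weights to an accuracy polynomial in $\gamma\zeta/(d_0Rn)$. By \eqref{eq:net} and Theorem~\ref{thm:reduction}, the tests have a uniform $(1/n)$-net of logarithmic size at most $CD$, where
\[
D=R^2\min\{R,1/\gamma\}\log^2\frac{2Ad_0Rn}{\gamma\zeta}.
\]
A fixed function $\Xi$ with values in $[0,1]$ satisfies $\exp(-\Xi)\le1-\Xi/2$, and so $\bE\exp(-n\bPn\Xi)\le\exp(-n\bP\Xi/2)$. By Markov's inequality, $\bP\Xi\le2\bPn\Xi+2t/n$ with probability at least $1-\exp(-t)$. Take a union bound over the net, and over all parameters $(R,2^{-i},2^{-j})$ with weights $2^{-R-i-j-1}$. With probability at least $1-\delta$, all tests with all dyadic parameters satisfy
\begin{equation}\label{eq:test}
\bP\Xi\le2\bPn\Xi+r_n,\qquad r_n=C\,\frac{D+\log(1/\delta)}n.
\end{equation}
This event does not depend on the network, and we work on it from now on. By \eqref{eq:burn}, we may assume $r_n\le\gamma^4/(12000\kappa^4)$.

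\paragraph{Step 2: One Reduced Network for Both Measures.}
Write $\Pi=BB^\top$, and define $u,e,a_v,m_v$ as in Step 2 of the proof of Theorem~\ref{thm:reduction}. Put
\[
\tau_n=\|e\|_{\bPn}^2+\zeta^2\le2\eta^2,\qquad\tau=\max\{\|e\|_\bP^2,\tau_n\},\qquad\alpha=\tau_n/\tau\le1.
\]
Apply Theorem~\ref{thm:reduction} with $Q=(\bPn+\alpha\bP)/(1+\alpha)$, and let $d=h-B\hat u$. Squaring \eqref{eq:reduction} gives
\[
\|d\|_{\bPn}^2+\alpha\|d\|_\bP^2\le36\tau_n/\gamma^2+4\zeta^2\le K\tau_n,\qquad K=37/\gamma^2.
\]
Therefore
\begin{equation}\label{eq:both}
\|d\|_{\bPn}^2\le K\tau_n,\qquad\|d\|_\bP^2\le K\tau.
\end{equation}
The decomposition $d=e+B(u-\hat u)$ is orthogonal, so $\|e\|\le\|d\|$ and $\|u-\hat u\|\le\|d\|$. Let $\rho=B\hat u-\Phi_x(B\hat u)$. By \eqref{eq:stability}, $\gamma\|d\|\le\|\rho\|\le2\|d\|$.

Steps 3 and 4 prove that
\begin{equation}\label{eq:tau}
\tau\le640K\tau_n/\gamma^2.
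\end{equation}
This is immediate if $\tau=\tau_n$, so in those steps we assume $\tau=\|e\|_\bP^2$.

\paragraph{Step 3: Truncating the Violations.}
Write $\|\cdot\|_4$ for the $L_4(\bP)$ norm. Minkowski's inequality, applied to the sum of squares over rows, extends regularity to $\|\Theta h\|_4\le\kappa\|\Theta h\|_\bP$ for every matrix $\Theta$. Both $e$ and $W_ve$ have this form. With $g_v=\|e_v\|+\|W_ve\|$, we get
\begin{equation}\label{eq:four}
\|e\|_4^2\le\kappa^2\tau,\qquad
\sum_v\|g_v\|_4^2\le2\kappa^2\big(\|e\|_\bP^2+\|We\|_\bP^2\big)\le4\kappa^2\tau.
\end{equation}
Let $T=4\kappa^4K\tau$ and $G=\{\|d\|^2\le T\}$. By \eqref{eq:both}, $\bP(G^c)\le1/(4\kappa^4)$. Cauchy--Schwarz and \eqref{eq:four} give $\bP[\|e\|^2\mathbf 1_{G^c}]\le\tau/2$. Hence
\begin{equation}\label{eq:mass}
\bP\big[\|\rho\|^2\mathbf 1_G\big]\ge\gamma^2\tau/2.
\end{equation}

Since $h=\Phi_x(h)$, on $G$ we have
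\[
\|\rho_v\|\le\|d_v\|+\|W_vd\|\le g_v+m_v\sqrt{2T}.
\]
For nodes with $m_v>0$, define the caps and the truncated violations
\[
c_v=\frac{2\kappa}\gamma\|g_v\|_4+m_v\sqrt{2T},\qquad\varphi_v=\min\{\|\rho_v\|,c_v\}^2.
\]
By \eqref{eq:Z} and \eqref{eq:four},
\begin{equation}\label{eq:caps}
\sum_vc_v^2\le32\kappa^4\tau/\gamma^2+12RT\le13RT.
\end{equation}
The elementary inequality $(a-b)_+\le a^2/(4b)$ gives
\[
\sum_v\bP\big[(\|\rho_v\|-c_v)_+^2\mathbf 1_G\big]
\le\sum_v\bP\Big(g_v-\frac{2\kappa}\gamma\|g_v\|_4\Big)_+^2
\le\frac{\gamma^2}{64\kappa^2}\sum_v\|g_v\|_4^2\le\frac{\gamma^2\tau}{16}.
\]
Let $\varphi=T^{-1}\sum_v\varphi_v$. Combining the last display with \eqref{eq:mass} and $\|\rho_v\|^2\le2\varphi_v+2(\|\rho_v\|-c_v)_+^2$, we obtain
\begin{equation}\label{eq:phi}
\bP[\varphi\mathbf 1_G]\ge\frac{\gamma^2\tau}{8T},\qquad\text{while}\qquad\varphi\le\frac{4\|d\|^2}T.
\end{equation}
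In particular, $\varphi\le4$ on $G$.

\paragraph{Step 4: Sampling the Equations.}
Make $13R$ independent draws. Each selects node $v$ with probability $c_v^2/(13RT)$, and otherwise selects nothing. This is possible by \eqref{eq:caps}. Let $z_i=\varphi_v/c_v^2\in[0,1]$ if draw $i$ selects $v$, and let $z_i=0$ if it selects nothing. Set $\Xi=\min\{1,\sum_iz_i\}$.

The outer minimum makes the truncation in $\varphi_v$ redundant. Thus $\Xi$ is a test, with probes $\rho_v/m_v$ and weights $m_v^2/c_v^2\le1/(2T)\le\zeta^{-2}$. Each $z_i$ has mean $\varphi/(13R)$, and $1-\prod_i(1-z_i)\le\Xi\le\sum_iz_i$. Taking expectation over the draws, at each $x$,
\[
1-\exp(-\varphi)\le\bE\,\Xi\le\varphi.
\]
The left side is at least $\varphi/5$ when $\varphi\le4$. Average \eqref{eq:test} over the draws and use \eqref{eq:phi} and \eqref{eq:both} to get
\[
\frac{\gamma^2\tau}{40T}\le\frac{8K\tau_n}T+r_n.
\]
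Since $Tr_n=148\kappa^4\tau r_n/\gamma^2\le\gamma^2\tau/80$, this proves \eqref{eq:tau}. The first assertion of \eqref{eq:iso} follows, because $\Tr((\mathrm{Id}-\Pi)\Sigma_\bP)=\|e\|_\bP^2\le\tau$.

\paragraph{Step 5: Domination in Every Direction.}
Put $\omega^2=K\tau$, so that $\zeta^2\le\omega^2\le C\eta^2/\gamma^6$. Fix a unit vector $\theta\in\bR^V$, and let
\[
Y=\|\theta\cdot h\|,\qquad\widehat Y=\|\theta\cdot B\hat u\|,\qquad s=\|Y\|_\bP.
\]
By \eqref{eq:both}, $Y-\widehat Y$ has norm at most $\omega$ in both $L_2(\bP)$ and $L_2(\bPn)$. We claim that $s^2\le32\bPn Y^2+32\omega^2$. This is clear if $s\le4\omega$.

Otherwise put $t=\kappa^2s\ge\zeta$. Regularity gives $\|(Y-t)_+\|_\bP\le\|Y\|_4^2/(4t)\le s/4$, and so
\[
\|\min\{\widehat Y,t\}\|_\bP\ge3s/4-\omega\ge s/2.
\]
The function $\min\{1,\widehat Y^2/t^2\}$ is a test, with the single probe $u\mapsto(B^\top\theta)\cdot u$. By \eqref{eq:test},
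\[
s^2/4\le2\bPn\widehat Y^2+\kappa^4s^2r_n\le4\bPn Y^2+4\omega^2+s^2/8.
\]
This proves the claim. Since $s^2=\theta^\top\Sigma_\bP\theta$ and $\bPn Y^2=\theta^\top\Sigma_{\bPn}\theta$, the second assertion of \eqref{eq:iso} follows. \done

\subsection{Proof of Theorem \ref{thm:observed}}
Apply Theorems~\ref{thm:gen} and~\ref{thm:iso}, each with $\delta/2$, and take $\eta=c\gamma^3\varepsilon/M$. If \eqref{eq:burn} fails, the last term of the asserted bound exceeds $1$ when its constant is large enough, and there is nothing to prove. Otherwise \eqref{eq:iso} shows that $Q=(\bP+\bPn)/2$ satisfies
\[
\Tr\big((\mathrm{Id}-\Pi)\Sigma_Q\big)\le\frac{C\eta^2}{\gamma^4}\le\Big(\frac{\gamma\varepsilon}{12M}\Big)^2
\]
for small enough $c$. Hence $R_Q(\gamma\varepsilon/(12M))\le R$, and $\dJ^Q(f,\varepsilon)+\log(4/\delta)\le\widehat D$. Theorem~\ref{thm:gen} completes the proof. \done

\end{document}
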